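# Weighted least absolute deviations estimation for heteroscedastic autoregressive models without a finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu (2019) proved asymptotic normality of the weighted least absolute deviations estimator (LADE) in a heteroscedastic autoregression whose errors have more than four moments, and left the infinite variance case open. We first obtain a representation of the estimator that allows heteroscedasticity of unknown form and an infinite variance. It yields asymptotic normality under second moments. We then study time-scaled GARCH(1,1) errors with an arbitrary tail index $\alpha$. For $1<\alpha<2$ there is a phase transition in the autoregressive roots. Below an explicit threshold, the rate is $n^{1-1/\alpha}$ and the limit is stable. Above it, the rate depends on the autoregressive coefficients and can exceed $\sqrt n$, and the limit is a nonlinear function of a stable vector. For $\alpha<1$ the estimator is inconsistent.

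## 1. Introduction

Let $y_1,\dots,y_n$ be generated from zero initial values by the autoregressive (AR) model
$$y_t=\mu_0+\phi_{10}y_{t-1}+\cdots+\phi_{p0}y_{t-p}+\varepsilon_t,\qquad \varepsilon_t=g_tu_t,\quad g_t=g(t/n).\tag{1.1}$$
The unknown function $g$ describes changes in scale. The process $u_t$ has conditional median zero and may be conditionally heteroscedastic.

Least squares theory under a changing scale is due to Phillips and Xu (2006) and Xu and Phillips (2008). Zhu (2019, Theorem 2.1) proved that the LADE with deterministic weights is $\sqrt n$-asymptotically normal when $u_t$ is mixing and has $4+\delta$ moments. That paper asks how the weighted and the self-weighted LADE behave when the variance is infinite.

The self-weighted LADE of Ling (2005) is now well understood. It remains $\sqrt n$-asymptotically normal for stationary errors (Zhu and Ling, 2015) and for locally stationary errors (She, Dai and Ling, 2025). Less is known without self-weighting. For i.i.d. errors with tail index $\alpha<2$, the slopes converge at rate $n^{1/\alpha}$ (Davis, Knight and Liu, 1992). The closest earlier work is Zhang, Zhang, Li and Ling (2022). For stationary GARCH(1,1)-type errors with tail index between one and two, they obtain the rate $n^{1-1/\alpha}$ and a limit that is linear in stable vectors. Least squares is inconsistent in that setting (Zhang and Ling, 2015).

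This paper takes up the question for the weighted LADE. First, we extend Zhu's theorem to a representation that needs no finite variance and no parametric form for $u_t$. Second, we obtain the following classification for GARCH(1,1) errors. Here $\lambda$ is the smallest modulus of an eigenvalue of the AR companion matrix, and the constants $\lambda_*<1$ and $\kappa\in(\alpha,2)$ are given in (3.1) and (3.2).

| Case | Rate | Limit law |
|---|---|---|
| $\alpha>2$ | $n^{1/2}$ | normal |
| $\alpha=2$ | $(n/\log n)^{1/2}$ | normal |
| $1<\alpha<2$, $\lambda<\lambda_*$ | $n^{1-1/\alpha}$ | stable, on a subspace |
| $1<\alpha<2$, $\lambda>\lambda_*$ | $n^{(1-1/\alpha)/(\kappa-1)}$ for the slopes | nonlinear function of a stable vector |
| $\alpha=1$ | no polynomial rate | |
| $\alpha<1$ | inconsistent | |

The fourth line, which assumes that the eigenvalues of modulus $\lambda$ are simple, is the main new phenomenon. After a burst, the volatility may die out while the regressor is still large. Such observations are so informative that the expected criterion is no longer locally quadratic.

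Our tools have several sources. The convexity arguments follow Pollard (1991), Geyer (1994) and Knight (1998). Knight also treats non-quadratic criteria, caused there by an irregular error distribution, whereas our error density is regular. The stable limit of the score is obtained by the methods of Davis and Hsing (1995) and Bartkiewicz et al. (2011). The change of measure is Cramér's, as used for random recursions by Goldie (1991) and Enriquez, Sabot and Zindy (2009). The main new ingredient is Proposition A.3, which finds the local shape of the expected criterion.

Section 2 gives the general representation, Section 3 treats GARCH errors, and Section 4 discusses the weight. Section 5 concludes. All proofs are in the two appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for a vector of ones, $e_1$ for the first unit vector, and $\|g/w\|_\alpha=\{\int_0^1(g/w)^\alpha\}^{1/\alpha}$. The relation $\lesssim$ is an inequality up to a constant factor, and $\asymp$ means that it holds in both directions. The constants $c,C>0$ and $\chi\in(0,1)$ may change between occurrences.

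## 2. The weighted LADE

Write $\theta=(\mu,\phi')'$, $Y_{t-1}=(1,y_{t-1},\dots,y_{t-p})'$ and $w_t=w(t/n)$. The weighted LADE is any
$$\hat\theta_{wn}=(\hat\mu_{wn},\hat\phi_{wn}')'\in\arg\min_{\theta\in\mathbb R^{p+1}}\sum_{t=1}^n\frac{|y_t-Y_{t-1}'\theta|}{w_t}.$$
Restricting $\theta$ to a compact set with $\theta_0$ in its interior changes none of our results. Let $\mathcal F_t=\sigma(u_s:s\le t)$ and $F_t(x)=P(u_t\le x\mid\mathcal F_{t-1})$.

**Assumption 2.1.** The polynomial $1-\sum_i\phi_{i0}z^i$ has no zero in $|z|\le1$. The functions $g$ and $w$ are positive, bounded, bounded away from zero, and have finitely many discontinuities.

**Assumption 2.2.** Almost surely, $F_t(0)=1/2$ and $F_t$ has a derivative $f_t$ at zero. Put
$$\bar f_t=\sup_{x\ne0}\frac{F_t(x)-1/2}{x},\qquad d_t(\delta)=\sup_{0<|x|\le\delta}\Big|\frac{F_t(x)-1/2}{x}-f_t\Big|.$$
Then $\{\bar f_t\}$ is uniformly integrable, and $\sup_tEd_t(\delta)\to0$ as $\delta\to0$.

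**Assumption 2.3.** The empirical distribution of $(t/n,f_t,Y_{t-1})$, $1\le t\le n$, converges weakly in probability to the law of a vector $(T,f,Y)$. Moreover, $P(f\,v'Y\ne0)>0$ for all $v\neq0$.

Assumption 2.2 combines the median condition of Zhu (2019) with a version of the density condition there that is uniform in $t$. Assumption 2.3 is a law of large numbers. Under a fractional moment, Lemma B.2 shows that it holds for every stationary ergodic $u_t$ with $f_t>0$. The same lemma gives the convergence along subsequences when $u_t$ is strongly mixing but nonstationary and $f_t$ is near-epoch dependent (NED).

Define the curvature
$$q(v)=E\Big[\frac{f\,(v'Y)^2}{g(T)w(T)}\Big]\in[0,\infty],\qquad \mathcal S=\{v:q(v)<\infty\}.$$
The set $\mathcal S$ is a linear subspace. Let $\Sigma_2^-$ be the matrix such that $\Sigma_2^-z$ minimizes $q(v)-2v'z$ for every $z$. If $\mathcal S=\mathbb R^{p+1}$, then $q(v)=v'\Sigma_2v$ for a matrix $\Sigma_2$, and $\Sigma_2^-=\Sigma_2^{-1}$.

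**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold, and the array $\{\bar f_t(v'Y_{t-1})^2\}$ is uniformly integrable for each $v\in\mathcal S$. If $\sum_t\|Y_{t-1}\|^2=O_p(s_n^2)$ for constants $s_n=o(n)$, then*
$$\frac n{s_n}(\hat\theta_{wn}-\theta_0)=\frac12\Sigma_2^-z_n+o_p(1),\qquad z_n=\frac1{s_n}\sum_{t=1}^n\frac{Y_{t-1}\operatorname{sgn}(\varepsilon_t)}{w_t}=O_p(1).$$

**Corollary 2.1.** *Suppose Assumptions 2.1–2.3 hold and $\{(1+\bar f_t)u_s^2:s<t\}$ is uniformly integrable. Then, with $\Sigma_1=E[YY'/w^2(T)]$,*
$$\sqrt n(\hat\theta_{wn}-\theta_0)\to_dN\big(0,\tfrac14\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}\big).$$

**Remark 1.** For uniformly bounded conditional densities, Corollary 2.1 needs only uniform integrability of $u_t^2$. It also applies when $u_t$ is bounded in $L^{4+\delta}$ and $\bar f_t$ is bounded in $L^2$. Under the assumptions of Zhu (2019), $\Sigma_1$ and $\Sigma_2$ are the same along all subsequences, by Proposition A.1 there. The corollary thus recovers Theorem 2.1 of that paper when its density and NED conditions hold in this uniform sense. Theorem 3.1(ii) below shows that second moments cannot be replaced by all moments of lower order.

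## 3. GARCH errors with an arbitrary tail index

**Assumption 3.1.** The process $u_t=\sigma_t\eta_t$ is the stationary solution of
$$\sigma_t^2=\omega+au_{t-1}^2+b\sigma_{t-1}^2,\qquad \omega>0,\ a>0,\ b\ge0.$$
The $\eta_t$ are i.i.d. with median zero. Their density $f_\eta$ is bounded, and is continuous and positive at zero. With $A_t=(a\eta_t^2+b)^{1/2}$, there is $\alpha>0$ such that $EA_0^\alpha=1$, and $\eta_0$ has a finite moment of some order above $\alpha$.

The number $\alpha$ is the tail index of $\sigma_t$. Let $\Phi$ be the companion matrix with first row $\phi_0'$, and put $X_t=\sum_{j\ge0}\Phi^je_1u_{t-j}$. For $\alpha<2$, Proposition A.1 shows that
$$n^{-1/\alpha}\sum_{t=1}^nX_{t-1}\operatorname{sgn}(\eta_t)\to_d\xi,$$
where $\xi$ is strictly $\alpha$-stable and $P(v'\xi=0)=0$ for $v\ne0$.

For $1<\alpha<2$, define
$$\lambda_*=(EA_0^{\alpha-2})^{-1/2}.\tag{3.1}$$
The strictly convex function $s\mapsto EA_0^s$ is finite on $(-1,\alpha]$ and equals one at $0$ and at $\alpha$. Hence $0<\lambda_*<1$. Let $\mathcal S_*$ be the real invariant subspace of $\Phi'$ belonging to the eigenvalues of modulus less than $\lambda_*$. Let $\lambda$ be the smallest modulus of an eigenvalue of $\Phi$.

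**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1 hold.*

*(i) If $\alpha>2$, the conclusion of Corollary 2.1 holds.*

*(ii) If $\alpha=2$, the limit $\Lambda=\lim_{x\to\infty}E[X_0X_0';\|X_0\|\le x]/(2\log x)$ exists and is positive definite. With $\xi_2\sim N(0,\Lambda)$,*
$$(n/\log n)^{1/2}(\hat\theta_{wn}-\theta_0)\to_d\tfrac12\|g/w\|_2\,\Sigma_2^{-1}(0,\xi_2')'.$$

*(iii) If $1<\alpha<2$, then $\mathcal S=\mathbb R\times\mathcal S_*$ and*
$$n^{1-1/\alpha}(\hat\theta_{wn}-\theta_0)\to_d\tfrac12\|g/w\|_\alpha\,\Sigma_2^-(0,\xi')'.$$
*The slope part of the limit is almost surely nonzero if $\lambda<\lambda_*$. The whole limit is zero if $\lambda\ge\lambda_*$.*

Suppose now that $1<\alpha<2$ and $\lambda>\lambda_*$. The convex function $z\mapsto\lambda^zEA_0^{\alpha-z}$ is below one at $\alpha$ and above one at $2$. There is therefore a unique $\kappa\in(\alpha,2)$ such that
$$\lambda^\kappa EA_0^{\alpha-\kappa}=1.\tag{3.2}$$
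Let $\mathcal E$ be the real invariant subspace of $\Phi'$ belonging to the eigenvalues of modulus $\lambda$. Put
$$r_n=n^{-(1-1/\alpha)/(\kappa-1)},\qquad c_{gw}=\|g/w\|_\alpha\big/\|g/w\|_1 .$$
The following is our main result.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 3.1 hold, $1<\alpha<2$, $\lambda>\lambda_*$, and the eigenvalues of modulus $\lambda$ are simple. Then*
$$\Psi_*(v)=\lim_{r\downarrow0}r^{-\kappa}E\big(|u_0-rv'X_{-1}|-|u_0|\big),\qquad v\in\mathcal E,$$
*exists and is finite. It is positive for $v\neq0$, strictly convex, and positively homogeneous of degree $\kappa$. Moreover,*
$$r_n^{-1}(\hat\phi_{wn}-\phi_0)\to_d c_{gw}^{1/(\kappa-1)}\,\arg\min_{v\in\mathcal E}\{\Psi_*(v)-v'\xi\}.$$
*This limit is almost surely nonzero, and $\hat\mu_{wn}-\mu_0=O_p(r_n+n^{-1/2})$.*

**Remark 2.** For $p=1$ the limit is $c_+\xi_+^{1/(\kappa-1)}-c_-\xi_-^{1/(\kappa-1)}$, where $c_\pm>0$ and $\xi_\pm$ are the positive and negative parts of $\xi$. Its density is unbounded at zero, so it is neither normal nor stable.

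**Remark 3.** As $\lambda$ increases from $\lambda_*$ to one, $\kappa$ decreases from $2$ to $\alpha$. The exponent of the rate then increases from $1-1/\alpha$ to $1/\alpha$, its value for i.i.d. errors. The slopes converge faster than $\sqrt n$, the rate of the self-weighted LADE, exactly when $\kappa<3-2/\alpha$. The view reported in Zhu (2019), that infinite variance GARCH errors make the LADE slower than $\sqrt n$, is thus correct on only part of the parameter space. Note also that fitting a superfluous lag makes $\lambda=0$ and brings the rate back to $n^{1-1/\alpha}$.

For still heavier tails the estimator breaks down.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 3.1 hold. If $\alpha<1$, then*
$$\lim_{r\downarrow0}\limsup_{n\to\infty}P(\|\hat\theta_{wn}-\theta_0\|\le r)=0.$$
*If $\alpha=1$, then $P(\|\hat\theta_{wn}-\theta_0\|\le(\log n)^{-C})\to0$ for some $C>0$.*

## 4. The choice of weight function

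Under a finite variance, Zhu (2019, Corollary 5.1) lists situations in which the weight $w=g$ is optimal. The same choice is optimal in the new regimes.

**Corollary 4.1.** *In Theorem 3.2, the limit law of the slopes depends on $(g,w)$ only through the scale factor $c_{gw}^{1/(\kappa-1)}$. In Theorem 3.1(ii)–(iii) with symmetric $\eta_t$, it does so only through the scale factor $c_{gw}$. In these cases $c_{gw}\ge1$, with equality if and only if $w$ is proportional to $g$ almost everywhere.*

Since $1/(\kappa-1)>1$, a poor weight is more costly above the threshold than below it.

**Example 1.** Take $p=1$ and Gaussian ARCH(1) errors with $\alpha=3/2$, which corresponds to $a\approx1.22$. Using $E|\eta_0|^s=2^{s/2}\Gamma((s+1)/2)/\sqrt\pi$, we find $\lambda_*\approx0.78$. For $|\phi_{10}|<\lambda_*$ the rate is $n^{1/3}$. It passes $n^{1/2}$ at $|\phi_{10}|\approx0.94$, where $\kappa=5/3$, and its exponent tends to $2/3$ as $|\phi_{10}|\to1$. The scale factor due to the weight is $c_{gw}$ in the first range and $c_{gw}^{3/2}$ at the crossing point.

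## 5. Concluding remarks

The weighted LADE is asymptotically normal under second moments. With GARCH errors of infinite variance, its behavior depends jointly on the tail index and the AR roots, and ranges from inconsistency to rates close to $n^{1/\alpha}$.

We have not found the exact rate in three boundary cases: $\alpha=1$, $\lambda=\lambda_*$, and a repeated eigenvalue of modulus $\lambda>\lambda_*$. Estimated weights and the random weighting bootstrap under an infinite variance are also not treated here.

## Appendix A. Proofs of theorems

Let $\rho=\mu_0/(1-\phi_0'\mathbf 1)$ and $x_t=(y_t-\rho,\dots,y_{t-p+1}-\rho)'$. Then
$$x_{t-1}=\sum_{j=1}^{t-1}\Phi^{j-1}e_1g_{t-j}u_{t-j}-\rho\,\Phi^{t-1}\mathbf 1.\tag{A.1}$$
Define the convex function $K_t(\Delta)=w_t^{-1}\{|\varepsilon_t-\Delta|-|\varepsilon_t|+\Delta\operatorname{sgn}(\varepsilon_t)\}$. For $\mathcal F_{t-1}$-measurable $\Delta$, the identity of Knight (1998) gives
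$$0\le K_t(\Delta)\lesssim|\Delta|I(|\varepsilon_t|\le|\Delta|),\qquad E[K_t(\Delta)\mid\mathcal F_{t-1}]=\frac2{w_t}\int_0^\Delta\{F_t(s/g_t)-\tfrac12\}\,ds.\tag{A.2}$$

Under Assumption 3.1, put $H(x,s)=E(|s\eta_0-x|-|s\eta_0|)$. For a sequence $\gamma=(\gamma_j)$ with values in a fixed compact subset of $(0,\infty)$, put
$$X^\gamma=\sum_{j\ge1}\gamma_j\Phi^{j-1}e_1u_{-j},\qquad\Psi_\gamma(v)=EH(v'X^\gamma,\sigma_0).$$
The next three propositions hold under Assumptions 2.1 and 3.1. They are proved in Appendix B.

**Proposition A.1.** *Let $\alpha<2$ and $s_n=n^{1/\alpha}$. Then $s_n^{-1}\sum_tX_{t-1}\operatorname{sgn}(\eta_t)\to_d\xi$, where $\xi$ is strictly $\alpha$-stable and $P(v'\xi=0)=0$ for $v\ne0$. Also, $s_n^{-1}\sum_tw_t^{-1}x_{t-1}\operatorname{sgn}(\eta_t)\to_d\|g/w\|_\alpha\xi$.*

**Proposition A.2.** *Let $1<\alpha<2$. If $v\in\mathcal S_*$, then $E[(\sum_j|v'\Phi^{j-1}e_1u_{-j}|)^2/\sigma_0]<\infty$. If $v\notin\mathcal S_*$, then $E[(v'X_{-1})^2/\sigma_0]=\infty$. For $\alpha=2$, the first conclusion holds for all $v$.*

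**Proposition A.3.** *Under the conditions of Theorem 3.2, $\Psi_*$ has the properties stated there. Set $\Psi_*=\infty$ off $\mathcal E$.*

*(i) For each $v\in\mathcal E$, $\Psi_\gamma(rv)\lesssim r^\kappa$ uniformly in $\gamma$ and $0<r\le1$.*

*(ii) Let $r\to0$ and $\sup_j|\gamma_j-1|\to0$. Then $r^{-\kappa}\Psi_\gamma(rv)\to\Psi_*(v)$ for $v\in\mathcal E$. Also, $\liminf r^{-\kappa}\Psi_\gamma(rv_r)\ge\Psi_*(v)$ whenever $v_r\to v\in\mathbb R^p$.*

**Proof of Theorem 2.1.** The martingale $z_n$ has conditional variance $O_p(1)$, so $z_n=O_p(1)$. The vector $(n/s_n)(\hat\theta_{wn}-\theta_0)$ minimizes $R_n(v)-v'z_n$, where
$$R_n(v)=\frac n{s_n^2}\sum_tK_t(s_nv'Y_{t-1}/n).$$
Let $L$ be a continuity point of the law of $\|Y\|$. Let $R_n^L\le R_n$ retain only the terms with $\|Y_{t-1}\|\le L$, and define $q_L$ from $q$ in the same way.

By (A.2) and Assumptions 2.2–2.3, the sum of the conditional means of the terms of $R_n^L(v)$ tends in probability to $q_L(v)$. These terms are nonnegative and $O(1/s_n)$, so the sum of their conditional variances is $o_p(1)$. Hence $R_n^L(v)\to_pq_L(v)$ for all $v$. For $v\in\mathcal S$,
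$$E\{R_n(v)-R_n^L(v)\}\lesssim n^{-1}\sum_tE[\bar f_t(v'Y_{t-1})^2;\|Y_{t-1}\|>L].$$
By uniform integrability, this vanishes as $n\to\infty$ and then $L\to\infty$. Thus $R_n(v)\to_pq(v)$ on $\mathcal S$.

By convexity, all these convergences are locally uniform (Pollard, 1991). Since $R_n\ge R_n^L$ and $q_L\uparrow q$, Lemma B.1 applies with $D=q$. $\square$

**Proof of Corollary 2.1.** By (A.1) and Jensen's inequality, $\{(1+\bar f_t)\|Y_{t-1}\|^2\}$ is uniformly integrable. Hence $\mathcal S=\mathbb R^{p+1}$, and we may take $s_n=\sqrt n$. The conditional variance of $z_n$ tends to $\Sigma_1$ and the Lindeberg condition holds, so the martingale central limit theorem applies. $\square$

**Proof of Theorem 3.1.** Assumption 2.2 holds with $f_t=f_\eta(0)/\sigma_t$ and $\bar f_t\lesssim1/\sigma_t$. Assumption 2.3 holds by Lemma B.2(i). Part (i) follows because $Eu_0^2<\infty$.

In parts (ii) and (iii), Proposition A.2 identifies $\mathcal S$. With (A.1), it also bounds $\bar f_t(v'Y_{t-1})^2$ by an integrable stationary sequence for $v\in\mathcal S$.

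For (iii), Lemma B.3(i) and truncation give $\sum_t\|Y_{t-1}\|^2=O_p(n^{2/\alpha})$. Apply Theorem 2.1 and Proposition A.1, noting that $\sum_tw_t^{-1}\operatorname{sgn}(\eta_t)=o_p(n^{1/\alpha})$. If $\mathcal S_*\neq\{0\}$, the limiting criterion has an almost surely negative minimum, which requires a nonzero slope. If $\mathcal S_*=\{0\}$, its minimizer is zero.

For (ii), take $s_n^2=n\log n$. By Lemma B.3(v), $E[X_0X_0';e^k<\|X_0\|\le e^{k+1}]$ converges to $\int_{1<\|x\|\le e}xx'\,d\nu$. Hence $\Lambda$ exists. It is positive definite because Lemma B.3(vi) gives $P(|v'X_0|>x)\gtrsim x^{-2}$ for $v\ne0$ and large $x$.

We claim that $s_n^{-2}\sum_tw_t^{-2}x_{t-1}x_{t-1}'\to_p\|g/w\|_2^2\Lambda$. The maxima of $\|x_t\|$ and $\|X_t\|$ over the sample are $O_p(\sqrt n)$, so we may truncate at $\sqrt n\log n$. By (B.2) we may then replace $x_{t-1}$ by $g_tX_{t-1}$. The terms with $\|X_{t-1}\|>\sqrt n/\log^2n$ have total mean $O(n\log\log n)$, and we remove them with a Lipschitz cut-off. After the $m$-dependent approximation of Lemma B.3(iii), the remaining sum has variance $O(mn^2/\log^4n)=o(s_n^4)$. Its mean is $s_n^2\{\|g/w\|_2^2\Lambda+o(1)\}$, which proves the claim. The martingale central limit theorem and Theorem 2.1 complete the proof. $\square$

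**Proof of Theorem 3.2.** Write $r=r_n$ and $s_n=n^{1/\alpha}$. Then $s_nr=nr^\kappa$, which tends to infinity because $\kappa>\alpha$. Put $\phi=\phi_0+rv$ and $\beta=\mu-\mu_0+\rho rv'\mathbf 1$. The centered criterion is
$$L_n(\beta,v)=\sum_tw_t^{-1}\big(|\varepsilon_t-\beta-rv'x_{t-1}|-|\varepsilon_t|\big).$$
The estimates below are uniform over $\|v\|\le M$, for any fixed $M$.

*Step 1: the intercept.* Let $\beta_n=C_1(r+n^{-1/2})$. We have
$$\sum_tw_t^{-1}\operatorname{sgn}(\varepsilon_t-\beta_n-rv'x_{t-1})\le\sum_tw_t^{-1}\operatorname{sgn}(\varepsilon_t-\beta_n+Mr\|x_{t-1}\|).$$
The $t$-th term on the right has conditional mean at most $-c\beta_n/\sigma_t+CMr\|x_{t-1}\|$, and the martingale part is $O_p(\sqrt n)$. For large $C_1$, the sum is therefore negative with probability close to one. A symmetric argument applies at $-\beta_n$. Hence all minimizers in $\beta$ are $O_p(r+n^{-1/2})$.

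At $\beta=0$, the criterion has a subgradient in $\beta$ bounded by
$$\Big|\sum_tw_t^{-1}\operatorname{sgn}(\varepsilon_t)\Big|+C\sum_tI(|\varepsilon_t|\le Mr\|x_{t-1}\|)=O_p(\sqrt n+nr).$$
By convexity,
$$\min_\beta L_n(\beta,v)=L_n(0,v)+O_p(1+nr^2)=L_n(0,v)+o_p(nr^\kappa).\tag{A.3}$$

*Step 2: concentration.* Write $K_t=K_t(rv'x_{t-1})$. We show that
$$\sup_{\|v\|\le M}\Big|\sum_t(K_t-EK_t)\Big|=o_p(s_nr).\tag{A.4}$$
By (A.2) and Lemma B.3(ii), $\bar K_t=\sup_vK_t$ satisfies $P(\bar K_t>rx)\lesssim r^\vartheta x^{-\alpha}$. Let $B=s_nrn^{-\epsilon}$. For small $\epsilon>0$,
$$\sum_tE(\bar K_t-B)_+\lesssim s_nr\cdot r^\vartheta n^{\epsilon(\alpha-1)}=o(s_nr),\qquad\sum_tE(\bar K_t\wedge B)^2\lesssim(s_nr)^2n^{-\epsilon(2-\alpha)}.$$
It thus suffices to treat $K_t\wedge B$. For a given $\operatorname{sgn}(\eta_t)$, this is a Lipschitz function of $(u_t,x_{t-1})$. By Lemma B.3(iii), it can be replaced by an $m$-dependent version, with $m=\lceil\log^2n\rceil$, at an $L^1$ cost smaller than every power of $1/n$.

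Split the sum into $m+1$ sums of independent terms. By Bernstein's inequality, each deviates from its mean by more than $s_nr/m^2$ with probability at most $\exp(-n^c)$, for large $n$. Take a union bound over a net of mesh $1/n$ in $v$. Passing from the net to the ball costs at most $Crn^{-1}\sum_t(\|x_{t-1}\|+E\|x_{t-1}\|)=O_p(r)$. This proves (A.4).

*Step 3: the mean.* The terms with $t\le\sqrt n$ contribute $O(r\sqrt n)=o(s_nr)$ to $\sum_tEK_t$. For $t>\sqrt n$, let $\gamma_j(t)=g_{t-j}/g_t$ if $j<\sqrt n$, and $\gamma_j(t)=1$ otherwise. By (A.1) and (A.2),
$$EK_t=(g_t/w_t)\Psi_{\gamma(t)}(rv)+O(\chi^{\sqrt n}).$$
For almost every $x\in[0,1]$, $\sup_j|\gamma_j(\lceil nx\rceil)-1|\to0$. Write the average over $t$ as an integral over $x$. Proposition A.3, dominated convergence and Fatou's lemma show that $(nr^\kappa)^{-1}\sum_tEK_t$ satisfies (B.1) with $D=\|g/w\|_1\Psi_*$.

*Step 4: the minimizer.* Let $z_n=s_n^{-1}\sum_tw_t^{-1}x_{t-1}\operatorname{sgn}(\eta_t)$. By (A.3), (A.4) and Step 3, Lemma B.1 applies to the convex function
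$$R_n(v)=(s_nr)^{-1}\min_\beta L_n(\beta,v)+v'z_n.$$
By Proposition A.1, $r^{-1}(\hat\phi_{wn}-\phi_0)$ converges in law to the minimizer of $\|g/w\|_1\Psi_*(v)-\|g/w\|_\alpha v'\xi$. Homogeneity gives the stated form. The minimizer is nonzero because $\kappa>1$ and $v'\xi\ne0$ almost surely for a fixed nonzero $v\in\mathcal E$. Step 1 gives the bound on $\hat\mu_{wn}$. $\square$

**Proof of Theorem 3.3.** By the subgradient condition, $\sum_tw_t^{-1}Y_{t-1}\hat s_t=0$ for some $\hat s_t\in[-1,1]$ that equal the signs of the nonzero residuals. If $\|\hat\theta_{wn}-\theta_0\|\le r$, then $\hat s_t=\operatorname{sgn}(\varepsilon_t)$ unless $|\varepsilon_t|\le r\|Y_{t-1}\|$. On this event, with $s_n=n^{1/\alpha}$ and $z_n$ as in Theorem 2.1,
$$\|z_n\|\lesssim s_n^{-1}\sum_tN_t,\qquad N_t=\|Y_{t-1}\|\,I(|\varepsilon_t|\le r\|Y_{t-1}\|).$$
Since $\|Y_{t-1}\|\ge1$, Lemma B.3(ii) gives $P(N_t>x)\lesssim r^\vartheta\min(1,x^{-\alpha})$. Hence $E\min(1,s_n^{-1}\sum_tN_t)\lesssim r^\vartheta l_n$, where $l_n=1$ if $\alpha<1$ and $l_n=\log n$ if $\alpha=1$. For $0<\delta<1$, therefore,
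$$P(\|\hat\theta_{wn}-\theta_0\|\le r)\le P(\|z_n\|\le\delta)+C\delta^{-1}r^\vartheta l_n.$$
By Proposition A.1, the limit law of $z_n$ has no atom at zero. Both assertions follow, the second with $r=(\log n)^{-2/\vartheta}$. $\square$

**Proof of Corollary 4.1.** The first assertion is part of Theorem 3.2. For symmetric $\eta_t$ we have $E[X_{-1}/\sigma_0]=0$. Minimizing $q$ over the intercept then leaves $f_\eta(0)\|g/w\|_1E[(v'X_{-1})^2/\sigma_0]$, which gives the second assertion. The last is Jensen's inequality. $\square$

## Appendix B. Technical lemmas and proofs of the propositions

**Lemma B.1.** *Let $D$ be finite, strictly convex and superlinear on a subspace, and infinite elsewhere. Let $G(z)$ minimize $D(v)-v'z$. Let $R_n$ be finite random convex functions. Suppose every subsequence has a further subsequence along which, almost surely,*
$$R_n(v)\to D(v)\ \text{ if }D(v)<\infty,\qquad\liminf R_n(v_n)\ge D(v)\ \text{ if }v_n\to v.\tag{B.1}$$
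*Then $G$ is continuous. If $z_n=O_p(1)$, any minimizer of $R_n(v)-v'z_n$ equals $G(z_n)+o_p(1)$.*

*Proof.* Fix a realization satisfying (B.1) and a nonrandom sequence $z_n\to z$. By compactness, the infimum of $R_n(v)-v'z_n$ on any sphere centered at $G(z)$ eventually exceeds its value at the center. Convexity then places all minimizers inside the sphere. The same argument with $R_n=D$ shows that $G$ is continuous. The minimizers thus converge to $G(z)$ uniformly over bounded sets of $z$. $\square$

**Lemma B.2.** *Suppose Assumptions 2.1–2.2 hold and $\sup_tE|u_t|^s<\infty$ for some $s>0$.*

*(i) If $u_t$ is stationary and ergodic with $f_t>0$, then Assumption 2.3 holds. In this case $T$ is uniform and independent of $\{u_t\}$, $f=f_0$, and $Y=(1,\rho\mathbf 1'+g(T)X_{-1}')'$.*

*(ii) If $u_t$ is strongly mixing and $f_t$ is $L^1$-NED on it, uniformly in $t$, then every subsequence has a further subsequence along which the convergence in Assumption 2.3 holds.*

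*Proof.* Consider the sample average of a bounded Lipschitz function of $(t/n,f_t,x_{t-1})$. By (A.1), replacing $x_{t-1}$ by $g_t\sum_{j\le k}\Phi^{j-1}e_1u_{t-j}$ causes an $L^1$ error that vanishes as $n\to\infty$ and then $k\to\infty$.

For (i), freeze $t/n$ and $g_t$ on the cells of a fine partition of $[0,1]$, and apply the ergodic theorem on each cell. For nondegeneracy, let $j$ index the first nonzero slope component of $v$, if there is one. Given $T$ and $\mathcal F_{-j-1}$, $v'Y$ is a nonconstant affine function of the nondegenerate variable $u_{-j}$.

For (ii), replace $f_t$ by its NED approximation. The variance of the average then tends to zero by the covariance inequality for bounded mixing variables. The expected empirical distributions are tight, so they converge along subsequences. $\square$

From now on Assumptions 2.1 and 3.1 are in force. Put $\zeta_t=(X_{t-1}',\sigma_t)'$ and, for a fixed $v$, $Z_t=v'X_{t-1}\operatorname{sgn}(\eta_t)$. Looking backward from time zero, let
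$$\Pi_0=1,\quad\Pi_j=A_{-1}\cdots A_{-j},\quad W_j=\omega\sum_{i=0}^{j-1}\Pi_i^2,\quad\mathcal G_j=\sigma(\eta_{-1},\dots,\eta_{-j}).$$
Then $\zeta_{-j}$ is independent of $\mathcal G_j$, and
$$\sigma_0^2=W_j+\Pi_j^2\sigma_{-j}^2,\qquad\sigma_t\ge\sqrt\omega,\qquad|u_t|\le a^{-1/2}\sigma_{t+1}.$$
Choose $\delta_0>0$ so that $f_\eta$ is bounded away from zero on $[-\delta_0,\delta_0]$, and put $I_0=[\delta_0/2,\delta_0]$.

**Lemma B.3.** *(i) We have $P(\sigma_0>x)\sim c_\sigma x^{-\alpha}$ with $c_\sigma>0$. For constants $c_j\ge0$,*
$$P\Big(\sum_{j\ge1}c_j\sigma_{1-j}>x\Big)\lesssim x^{-\alpha}\sum_{j\ge1}j^{2\alpha}c_j^\alpha .$$
*In particular, $\|\zeta_t\|$ and $\|Y_{t-1}\|$ have tails $\lesssim x^{-\alpha}$, and there are constants $b_{nt}$ such that*
$$P(\|x_{t-1}-g_tX_{t-1}\|>x)\le b_{nt}x^{-\alpha},\qquad n^{-1}\sum_tb_{nt}\to0.\tag{B.2}$$

*(ii) For some $\vartheta>0$ and all $r,x>0$, $P(\|Y_{t-1}\|>x,\ |\varepsilon_t|\le r\|Y_{t-1}\|)\lesssim r^\vartheta x^{-\alpha}$.*

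*(iii) Two solutions of the recursion for $\zeta_t$ with the same innovations satisfy $\|\zeta_t-\tilde\zeta_t\|\le B_t\|\zeta_0-\tilde\zeta_0\|$. Here $B_t$ is a function of $\eta_0,\dots,\eta_{t-1}$, and $EB_t^s\lesssim\chi^t$ for each $s\in(0,\alpha)$. Hence $(\zeta_t,u_t,x_{t-1})$ can be approximated by a function of $\eta_{t-m},\dots,\eta_t$, with an error whose $s$-th moment is $O(\chi^m)$. We always take $m=\lceil\log^2n\rceil$.*

*(iv) For $t\ge1$, $P(\|\zeta_0\|>x,\|\zeta_t\|>x)\lesssim x^{-\alpha}(\chi^t+x^{-\alpha})$.*

*(v) For each $k$ and each bounded Lipschitz $\psi$ vanishing near zero, $x^\alpha E\psi\{(\zeta_0,Z_0,\dots,Z_k)/x\}$ converges as $x\to\infty$. In particular, $x^\alpha P(\zeta_0/x\in\cdot)$ converges vaguely, away from zero, to a homogeneous measure $\nu$.*

*(vi) The volatilities are functions of $\{|\eta_s|\}$. Given $\{|\eta_s|\}$, the signs of the $\eta_t$ are independent. If $|\eta_t|\in I_0$, each sign of $\eta_t$ has conditional probability at least $c$.*

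*Proof.* (i) We use the Kesten–Goldie theorem (Kesten, 1973; Goldie, 1991). It states that the stationary solution of $\sigma_{t+1}^2=\omega+A_t^2\sigma_t^2$ has the stated tail when $EA_0^\alpha=1$, $EA_0^\alpha\log^+A_0<\infty$, and $\log A_0$ is nonarithmetic. The second claim is a union bound with thresholds $x/(2j^2)$. The rest follows from (A.1) and Assumption 2.1.

(ii) We have $\|Y_{t-1}\|\lesssim\max_{j\ge0}\chi^j\sigma_{t-j}$ and $|u_0|\ge|\eta_0|\Pi_j\sigma_{-j}$. Considering the index that attains the maximum, we bound the probability by
$$\sum_jP(\chi^j\sigma_{-j}>cx)\,P(|\eta_0|\Pi_j\le Cr)\lesssim r^\vartheta x^{-\alpha}\sum_j(\chi^\alpha EA_0^{-\vartheta})^j.$$
The series converges for small $\vartheta$.

(iii) We have $|\sigma_{t+1}-\tilde\sigma_{t+1}|\le A_t|\sigma_t-\tilde\sigma_t|$ and $|\eta_t|\lesssim A_t$. We may therefore take $B_t=C\sum_{j=0}^t\|\Phi^{t-j}\|A_0\cdots A_{j-1}$, and use $EA_0^s<1$. For the approximation, start the recursion from zero at time $t-m$ and substitute in (A.1).

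(iv) The solution started from zero at time zero is independent of $\zeta_0$ and has tail $\lesssim x^{-\alpha}$. It differs from $\zeta_t$ by at most $B_t\|\zeta_0\|$. By Markov's inequality,
$$P(\|\zeta_0\|>x,\ B_t\|\zeta_0\|>x/2)\lesssim EB_t^s\;E[(\|\zeta_0\|/x)^s;\|\zeta_0\|>x]\lesssim\chi^tx^{-\alpha}.$$

(v) For fixed $t>-j$, the difference $\sigma_t-\sigma_{-j}A_{-j}\cdots A_{t-1}$ has a moment of order above $\alpha$. The vector in question is thus a sum of three terms. The first is $\sigma_{-j}$ times an independent vector with such a moment. The second has such a moment itself. The third is bounded by $C\|\Phi^j\|\|X_{-j-1}\|$. For the first term, convergence follows from (i) and dominated convergence, as in Breiman (1965). The other two have tail at most $\{C\|\Phi^j\|^\alpha+o(1)\}x^{-\alpha}$. Let $j\to\infty$.

(vi) This follows from the bounds on $f_\eta$. $\square$

**Proof of Proposition A.1.** Suppose the $N_t$ are $\mathcal F_{t-1}$-measurable with $P(\|N_t\|>x)\le b_tx^{-\alpha}$ for all $x$. Truncation at $x$ and Chebyshev's inequality give
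$$P\Big(\Big\|\sum_tN_t\operatorname{sgn}(\eta_t)\Big\|>x\Big)\lesssim x^{-\alpha}\sum_tb_t.\tag{B.3}$$
In particular, the normalized sums are tight.

*Convergence.* Let $\psi$ be odd, bounded and Lipschitz, with $|\psi(z)|\le|z|$. Let it equal zero for $|z|\le\epsilon$ and equal $z$ for $2\epsilon\le|z|\le1/\epsilon$. Put $\psi_t=\psi(Z_t/s_n)$. Outside an event of probability $O(\epsilon^\alpha)$, the sum $\sum_t(Z_t/s_n-\psi_t)$ agrees with a martingale of variance $O(\epsilon^{2-\alpha})$. It therefore suffices to show that $E\exp(i\sum_t\psi_t)$ converges.

Let $l=\lfloor\sqrt n\rfloor$, and note that $P(\psi_t\ne0)=O(1/n)$. Deleting $m$ terms from each block of length $l$ and using Lemma B.3(iii), we get
$$E\exp\Big(i\sum_{t\le n}\psi_t\Big)=\Big\{E\exp\Big(i\sum_{t\le l}\psi_t\Big)\Big\}^{\lfloor n/l\rfloor}+o(1).$$
Moreover,
$$E\exp\Big(i\sum_{t\le l}\psi_t\Big)-1=\sum_{t\le l}E\Big[(e^{i\psi_t}-1)\exp\Big(i\sum_{t<s\le l}\psi_s\Big)\Big].$$
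By Lemma B.3(iv), deleting the terms with $s>t+k$ changes each expectation by $O\{n^{-1}(\chi^k+l/n)\}$. By Lemma B.3(v), $nE[(e^{i\psi_0}-1)\exp(i\sum_{s=1}^k\psi_s)]$ converges for each $k$. Letting $k\to\infty$ shows that the normalized sums converge in law to some $\xi$.

By Lemma B.3(iii) and (B.3), sums over disjoint time intervals are asymptotically independent. For $0<x<1$ and independent copies $\xi^{(1)},\xi^{(2)}$, it follows that $x^{1/\alpha}\xi^{(1)}+(1-x)^{1/\alpha}\xi^{(2)}$ has the law of $\xi$. Thus $\xi$ is strictly $\alpha$-stable. By (B.2) and (B.3), we may replace $x_{t-1}$ by $g_tX_{t-1}$ and approximate $g/w$ by step functions. This gives the weighted limit.

*Nondegeneracy.* A strictly stable variable has an atom at zero only if it vanishes almost surely. Suppose $v'\xi=0$ almost surely for some $v\neq0$, and put $M_k=\sum_{t=1}^kZ_t$. Then $M_{k_n}/s_n\to_p0$ for all $k_n\le n$.

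Let $S$ be the first $t\ge1$ with $\sigma_t>s_n$. By Lemma B.3(i) and (iv) and the second moment inequality, $P(S\le n/2,\ \|\zeta_S\|\le Ls_n)\ge c$ for some $L$ and all large $n$. The vectors $e_1,\Phi e_1,\dots,\Phi^{p-1}e_1$ form a basis, so $v'\Phi^je_1\ne0$ for some $j<p$. Impose the following two requirements.

- We have $|\eta_S|\in I_0$, with a sign for which $|v'\Phi^jX_S|\ge|v'\Phi^je_1u_S|$.
- For $S<t\le S+N$ we have $|\eta_t|\le\epsilon$, with a sign for which $|M_t|=|M_{t-1}|+|Z_t|$.

For fixed $N$ and $\epsilon$, their conditional probability is bounded below in $n$. Note that $b<1$, because $EA_0^\alpha=1$. Given $\delta>0$, we can thus choose $N$ large and $\epsilon$ small so that, for large $n$,
$$\|\zeta_{S+N+1}\|\le\delta s_n,\qquad|M_{S+N}|\ge|v'X_{S+j}|\ge c_1s_n,$$
with $c_1>0$ not depending on $\delta$.

Couple the continuation with a stationary one as in Lemma B.3(iii), and note that $\sum_tB_t<\infty$ almost surely. For small $\delta$, we get $|M_n-M_{S+N}|\le c_1s_n/2$ with conditional probability at least $1/2$. This contradicts $M_n/s_n\to_p0$. $\square$

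Put $h(x)=\min(x^2,|x|)$. For $1<\alpha<2$, a variable $N$ with tail $\lesssim x^{-\alpha}$ satisfies $Eh(\pi N)\lesssim\pi^\alpha$ for all $\pi>0$. Since $\sigma_0\ge\max(\sqrt\omega,\Pi_j\sigma_{-j})$, it follows that
$$E[\sigma_{-j}^2/\sigma_0\mid\mathcal G_j]\lesssim\Pi_j^{-2}E[h(\Pi_j\sigma_{-j})\mid\mathcal G_j]\lesssim\Pi_j^{\alpha-2}.\tag{B.4}$$
The basis property used above gives
$$\max_{0\le i<p}|z'\Phi^ie_1|\asymp\|z\|.\tag{B.5}$$

**Proof of Proposition A.2.** Let $1<\alpha<2$ and $c_j=v'\Phi^{j-1}e_1$. By (B.4), $E[u_{-j}^2/\sigma_0]\lesssim\lambda_*^{-2j}$. For $v\in\mathcal S_*$, the sequence $c_j\lambda_*^{-j}$ decays geometrically, and Minkowski's inequality gives the first claim.

Conversely, taking the conditional variance given $\{|\eta_s|\}$ and using Lemma B.3(vi),
$$E[(v'X_{-1})^2/\sigma_0]\gtrsim\sum_jc_j^2\,E[\sigma_{-j}^2/\sigma_0;\ |\eta_{-j}|\in I_0].$$
Restrict further to $W_{j-1}\le L$ and $1\le\Pi_{j-1}\sigma_{-j}\le2$, where $\sigma_0$ is bounded. By Lemma B.3(i), the $j$-th expectation is
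$$\gtrsim E[\Pi_{j-1}^{\alpha-2};\ W_{j-1}\le L,\ \Pi_{j-1}\le c].$$
Tilt the law of each innovation by $\lambda_*^2A^{\alpha-2}$. This lowers the mean of $\log A$, which is already negative. Under the tilted law, $\Pi_j\to0$ and $W_j$ converges. For large $L$ and $j$, the last display is therefore $\gtrsim\lambda_*^{-2j}$. By (B.5), $\sum_jc_j^2\lambda_*^{-2j}<\infty$ forces $(\Phi'/\lambda_*)^jv\to0$, that is, $v\in\mathcal S_*$.

For $\alpha=2$, use $\sigma_0\gtrsim(\Pi_j\sigma_{-j})^\epsilon$ to get $E[\sigma_{-j}^2/\sigma_0]\lesssim(EA_0^{-\epsilon})^j$. As $EA_0^{-\epsilon}\to1$ when $\epsilon\to0$, Minkowski's inequality applies to every $v$. $\square$

Now assume the conditions of Theorem 3.2. Put $U=\Phi'/\lambda$ and
$$V_j=\log(\lambda^j/\Pi_j),\qquad\tau_\ell=\min\{j\ge0:V_j>\ell\},\qquad O_\ell=V_{\tau_\ell}-\ell.$$
The restriction $U_0$ of $U$ to $\mathcal E$ has simple eigenvalues of modulus one, so the closure of its powers is a compact group.

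By (3.2), there is a law $Q$ under which the $\eta_{-j}$ are i.i.d. with density $\lambda^\kappa A^{\alpha-\kappa}$ relative to their original law. Under $Q$, the steps of $V_j$ have a density and a finite variance. Their mean is the derivative of $\lambda^zEA_0^{\alpha-z}$ at $\kappa$, which is positive. Hence, $Q$-almost surely, $\tau_\ell<\infty$, $\Pi_j\to0$ and $W_j\to W_\infty<\infty$. For $\tau=\tau_\ell$ and $\mathcal G_\tau$-measurable $N\ge0$,
$$E[N\Pi_\tau^\alpha;\tau<\infty]=E_Q[Ne^{-\kappa V_\tau}].\tag{B.6}$$
Taking $N=e^{\alpha V_\tau}$ gives
$$E[\lambda^{\alpha\tau_\ell};\tau_\ell<\infty]\le e^{(\alpha-\kappa)\ell}.\tag{B.7}$$

**Lemma B.4.** *Under $Q$, as $\ell\to\infty$, $(O_\ell,U_0^{\tau_\ell},W_{\tau_\ell})$ converges in law, and $\sup_jQ(\tau_\ell=j)\to0$.*

*Proof.* We use two classical facts. The overshoot of a nonarithmetic random walk with a finite positive mean converges in law (Gut, 2009, Chapter 3). Standardized sums of i.i.d. variables with a density and a finite variance converge to the normal law in total variation (Prokhorov, 1952).

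Fix $k\ge0$ and $x\in\mathbb R$. By the second fact, $V_N$ can be coupled to equal a copy of $x+V_{N-k}$, with probability tending to one as $N\to\infty$. Continue the two walks with the same steps. This shows that the total variation distance between the laws of $(\tau_\ell,O_\ell)$ and $(k+\tau_{\ell-x},O_{\ell-x})$ tends to zero as $\ell\to\infty$.

Conditioning on the first $k$ steps, we see that $(\tau_\ell,O_\ell)$ is asymptotically independent of $\mathcal G_k$, and hence of $W_\infty$. Taking $x=0$ shows that every limit law of $(U_0^{\tau_\ell},O_\ell)$ is invariant under multiplication of the first component by $U_0$. Such a law is the product of Haar measure and the limit law of $O_\ell$. The same approximate shift invariance gives $\sup_jQ(\tau_\ell=j)\le1/k+o(1)$ for every $k\ge1$. $\square$

**Proof of Proposition A.3.** The conditions on $f_\eta$ give $H(x,s)\asymp\min(x^2/s,|x|)$ and $|\partial_xH(x,s)|\lesssim\min(|x|/s,1)$. Thus $H(x,s)\lesssim h(x)$ for $s\ge\sqrt\omega$. Distinguishing whether $|y|$ is small relative to $|x|$, we also obtain, for every $\epsilon>0$,
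$$|H(x+y,s)-H(x,s)|\le\epsilon H(x,s)+C_\epsilon H(y,s).\tag{B.8}$$
For fixed $M\ge0$ and $r\le e^{-M}$, write $\ell=\log(1/r)-M$, $\tau=\tau_\ell$ and $O=O_\ell$. Then $r\lambda^\tau=e^{O-M}\Pi_\tau$. Put
$$\bar X=\sum_{j\ge0}\lambda^j\sigma_{-j},\qquad\bar X_\ell=\sum_{j<\tau}\lambda^j\sigma_{-j}.$$

*Step 1: upper bounds.* Group the terms of $\bar X_\ell$ according to $\tau_{k-1}\le j<\tau_k$, for $k=0,\dots,\lceil\ell\rceil$. In the $k$-th group, $V_j\le k$. For the stopping time $j=\tau_{k-1}+i$, (B.4) and (B.7) give
$$E[\lambda^{2j}\sigma_{-j}^2/\sigma_0;\ j<\tau_k]\lesssim E[e^{(2-\alpha)V_j}\lambda^{\alpha j};\ j<\tau_k]\lesssim e^{(2-\kappa)k}\lambda^{\alpha i}.$$
Summing square roots over $i$ and $k$ yields $E[\bar X_\ell^2/\sigma_0]\lesssim e^{(2-\kappa)\ell}$. Hence
$$EH(r\bar X_\ell,\sigma_0)\lesssim e^{-(2-\kappa)M}r^\kappa.\tag{B.9}$$
If $N$ has conditional tail $\lesssim x^{-\alpha}$ given $\mathcal G_\tau$, then (B.7) gives, for $\delta>0$,
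$$E[h(\delta r\lambda^\tau N);\tau<\infty]\lesssim\delta^\alpha e^{(\kappa-\alpha)M}r^\kappa.\tag{B.10}$$
On $\{\tau<\infty\}$, the difference $\bar X-\bar X_\ell$ is $\lambda^\tau$ times a copy of $\bar X$ independent of $\mathcal G_\tau$. Taking $M=0$, we obtain
$$EH(r\bar X,\sigma_0)\lesssim r^\kappa.\tag{B.11}$$
For $v\in\mathcal E$ we have $|v'X^\gamma|\lesssim\|v\|\bar X$, which proves (i).

*Step 2: the limit on $\mathcal E$.* For $v\in\mathcal E$, let $P_r=rv'\Phi^\tau X_{-\tau-1}$ if $\tau<\infty$, and $P_r=0$ otherwise. Then $|rv'X_{-1}-P_r|\lesssim r\bar X_\ell$. For $\pi>0$, $z\in\mathbb R^p$ and $y\ge\omega$, define
$$J(\pi,z,y)=\pi^{-\alpha}EH\big(\pi z'X_{-1},(y+\pi^2\sigma_0^2)^{1/2}\big)\lesssim\|z\|^\alpha.$$
For bounded $z$, the events $\|\pi\zeta_0\|<\delta$ and $\|\pi\zeta_0\|>1/\delta$ contribute $O(\delta^{2-\alpha}+\delta^{\alpha-1})$ to $J$. By Lemma B.3(v), $J$ therefore extends continuously to $\pi=0$. Conditioning on $\mathcal G_\tau$ and using (B.6),
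$$r^{-\kappa}EH(P_r,\sigma_0)=E_Q\big[e^{\kappa(M-O)}J(\Pi_\tau,e^{O-M}U^\tau v,W_\tau)\big].\tag{B.12}$$
The integrand is at most $Ce^{(\kappa-\alpha)M}$. By Lemma B.4, (B.12) converges as $r\to0$ to some $\Gamma_M(v)$.

By (B.8), (B.9) and (B.11),
$$r^{-\kappa}\big|EH(rv'X_{-1},\sigma_0)-EH(P_r,\sigma_0)\big|\le C\epsilon+C_\epsilon e^{-(2-\kappa)M}.$$
Hence $\Psi_*(v)$ exists and equals $\lim_{M\to\infty}\Gamma_M(v)$. Convexity and homogeneity follow from its definition. Since $|v'X^\gamma-v'X_{-1}|\lesssim\sup_j|\gamma_j-1|\,\bar X$, (B.8) and (B.11) give the first claim in (ii).

*Step 3: a lower bound.* Let $v\in\mathbb R^p$ be arbitrary, and fix $N\ge1$ and $L$. On the event $\{\tau<\infty,\ \|U^\tau v\|\ge N,\ W_\tau\le L\}$, require in addition that
$$|\eta_{-\tau-i}|\in I_0\quad(1\le i\le p),\qquad 1\le N\Pi_\tau\sigma_{-\tau-p}\le2.$$
If $N\Pi_\tau$ is small, this has conditional probability $\gtrsim(N\Pi_\tau)^\alpha$ given $\mathcal G_\tau$. It implies $\sigma_{-\tau-i}\asymp\sigma_{-\tau-p}$ for $0\le i\le p$, and so $\sigma_0^2\le L+C$.

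By (B.5), one of the terms of $rv'X^\gamma$ with index $j\in\{\tau+1,\dots,\tau+p\}$ then has modulus at least $ce^{-M}$. All these events depend only on $\{|\eta_s|\}$. By Lemma B.3(vi), with conditional probability at least $c$, this term is not opposite in sign to the sum of the others. In that case $|rv'X^\gamma|\ge ce^{-M}$. Now (B.6) gives
$$r^{-\kappa}\Psi_\gamma(rv)\ge c_{M,L}N^\alpha\big\{Q(\|U^\tau v\|\ge N,\ W_\tau\le L,\ O\le L)-o(1)\big\}.\tag{B.13}$$
Here $c_{M,L}>0$ does not depend on $N$, and the $o(1)$ term is uniform in $v$ and $\gamma$. On $\mathcal E$ we have $\|U^jv\|\asymp\|v\|$. Thus (B.13) and homogeneity show that $\Psi_*(v)>0$ for $v\neq0$.

*Step 4: the lower limit.* Let $v_r\to v$. It suffices to consider a sequence along which $r^{-\kappa}\Psi_\gamma(rv_r)$ is bounded. Write $v_r=v_r^0+v_r^1$, with $v_r^0\in\mathcal E$ and $v_r^1$ in the complementary invariant subspace. On that subspace,
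$$\|U^{i+j}z\|\ge c(1+c)^i\|U^jz\|\qquad(i,j\ge0).\tag{B.14}$$
By (B.13), $\|U^\tau v_r^1\|$ is tight under $Q$. By (B.14), the number of $j$ with $\|U^jv_r^1\|\in[\delta,N]$ is bounded uniformly in $r$, for any fixed $0<\delta<N$. Lemma B.4 then gives $\|U^\tau v_r^1\|\to0$ in $Q$-probability. In particular $v_r^1\to0$, so $v\in\mathcal E$.

Let $\Omega_r=\{\tau<\infty,\ \|U^\tau v_r^1\|\le\delta\}$ with $\delta\le1$. On $\Omega_r$, (B.14) gives
$$|rv_r'X^\gamma-P_r|\lesssim r\bar X_\ell+o(1)\,r\bar X+\delta r\lambda^\tau\Big\|\sum_{j\ge1}\gamma_{\tau+j}\Phi^{j-1}e_1u_{-\tau-j}\Big\|.$$
Since $Q(\Omega_r)\to1$ and the integrand in (B.12) is bounded, $r^{-\kappa}E[H(P_r,\sigma_0);\Omega_r]\to\Gamma_M(v)$. By (B.8)–(B.11),
$$\liminf r^{-\kappa}\Psi_\gamma(rv_r)\ge(1-\epsilon)\Gamma_M(v)-C_\epsilon\big\{e^{-(2-\kappa)M}+\delta^\alpha e^{(\kappa-\alpha)M}\big\}.$$
Letting $\delta\to0$, then $M\to\infty$, and then $\epsilon\to0$ completes the proof of (ii).

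*Step 5: strict convexity.* Let $v_1\ne v_2$ lie in $\mathcal E$, and put $d=v_1-v_2$. Choose $c$ so that $|rv_i'X_{-1}|\le\delta_0\sigma_0$ for $i=1,2$ on the event $\Omega=\{r\bar X\le c\sigma_0\}$. We have $\partial_x^2H(x,s)\gtrsim1/s$ for $|x|\le\delta_0s$. The midpoint convexity gap of $v\mapsto EH(rv'X_{-1},\sigma_0)$ between $v_1$ and $v_2$ is therefore at least a constant times
$$\Delta_r=r^2E[(d'X_{-1})^2/\sigma_0;\Omega].$$
By (B.11), $E[r\bar X;\Omega^c]\lesssim r^\kappa$. For any fixed $L\ge1$, it follows that
$$\{\Psi_*(d)+o(1)\}L^\kappa r^\kappa=EH(Lrd'X_{-1},\sigma_0)\le CL^2\Delta_r+CLr^\kappa,$$
with $C$ independent of $L$. Since $\kappa>1$ and $\Psi_*(d)>0$, a large $L$ gives $\Delta_r\gtrsim r^\kappa$. The gap thus remains positive in the limit. $\square$
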